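# Parametric Prediction Rates for Hidden Markov Models under Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimax KL risk of predicting the next symbol of an unknown hidden Markov model (HMM) from $n$ symbols has order $(\log n)/n$. For reversible, fully observed chains, a spectral gap removes the logarithm. We determine whether mixing does the same for HMMs with $k$ states and $\ell$ symbols. Under a two-sided Doeblin condition with ratio $K$, the risk is $O(d\log(dK)/n)$ for every $n$, where $d=k(k+\ell)$. The bound needs no identifiability, rank or emission assumption, and its dependence on $d$ is optimal up to the logarithm. A spectral gap does not suffice: with two states, two symbols and any fixed gap, the risk is $\Theta((\log\log n)/n)$. The same order holds under a one-sided Doeblin condition for all fixed $k,\ell\ge2$. Our main tool is an inequality that bounds the KL rate between two HMMs linearly by their squared Hellinger distance on one block, whose length does not depend on how close the models are.

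## 1 Introduction

Next-symbol prediction from a single trajectory is harder than density estimation from independent samples. For stationary Markov chains on a fixed number $k\ge3$ of states, the minimax KL risk has order $(\log n)/n$. It falls to the parametric order $1/n$ for reversible chains whose absolute spectral gap is bounded below (Han, Jana and Wu, 2023). For HMMs of fixed size, Han, Jiang and Wu (2024) proved that the risk is again $\Theta((\log n)/n)$. Their hard instances have a state with holding time of order $n$, which leaves open whether the logarithm survives when the hidden chain mixes quickly.

The obstacle is that HMMs are singular models. Their parameters cannot be estimated uniformly, and their Fisher information degenerates even under fast mixing. Covering the parameter space avoids these difficulties but costs a factor $\log n$. Truncating the memory requires a window that grows with $n$. To our knowledge, no mixing condition was known to give a uniform parametric rate for a general number of states.

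We show that the answer depends on the form of mixing.

- *Block comparison*: under a two-sided Doeblin condition, the KL rate between two HMMs with comparable symbol frequencies is equivalent to their squared Hellinger distance on a block of fixed length (Theorem 1).
- *Parametric rate*: under the same condition, the minimax risk is $O(d\log(dK)/n)$ for arbitrary emissions (Theorem 2).
- *One-sided mixing*: under a one-sided Doeblin condition, the risk is $O(d\log(dK\log n)/n)$ (Theorem 3).
- *Spectral gaps*: the factor $\log\log n$ is necessary for two-state binary HMMs with any fixed gap, even when the emission probabilities are bounded below (Theorem 4).

Full proofs are in Appendix A.

## 2 Related work

**Minimax prediction.** Falahatgar et al. (2016) found the rate $(\log\log n)/n$ for two-state Markov chains. There it is caused by slow mixing, and it disappears under a spectral gap. Sharan et al. (2018) predict HMMs from short windows, at a much slower rate. The closest work is Han, Jiang and Wu (2024). We use their conversion of a code into a predictor, but apply it only to the second half of the trajectory. We then bound the cost of the code by Hellinger affinities, as in Barron and Cover (1991).

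**Estimation in mixing HMMs.** Bickel, Ritov and Rydén (1998) prove parametric asymptotics at a fixed parameter with nonsingular Fisher information. Lehéricy (2021) gives nonasymptotic likelihood bounds without identifiability, at the price of powers of $\log n$. Abraham, Gassiat and Naulet (2023) compare the KL rate with the distance between three-symbol marginals, for two-state models that are near independence and have emissions bounded below. Theorem 1 is a comparison of this kind for any number of states.

**Local entropy.** Replacing global by local entropy to remove logarithms goes back to Le Cam (1973) and Birgé (1983). Gassiat and van Handel (2014) bound the local entropy of finite location mixtures. Our bound combines sign-pattern counting (Warren, 1968) with a variant of stable random projections (Indyk, 2006). Our lower bound uses many nearly orthogonal alternatives, the mechanism behind the divergent likelihood ratios of Hartigan (1985) and Gassiat and Keribin (2000).

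**Filter forgetting.** We use two known forgetting arguments. One is minorization of the conditional hidden chain (Cappé, Moulines and Rydén, 2005, Ch. 4). The other is contraction of relative entropy on average (Boyen and Koller, 1998).

## 3 Hidden Markov prediction and mixing

Fix $k,\ell\ge2$ and let $d=k(k+\ell)$. A stationary chain $(Z_t)_{t\in\mathbb Z}$ on $[k]$ has transition matrix $M$ and marginal $\pi$. Given the chain, the symbols $X_t\in[\ell]$ are independent with laws $T(Z_t,\cdot)$. Let $\mathcal H$ be the set of these models. For $P\in\mathcal H$, write $P(u)$ for the probability of a word $u$ and $P^n$ for the law of $X_1^n$. The constants $c,C>0$ are universal unless stated otherwise, and may change between occurrences.

**Risk and distances.** For $\mathcal P\subseteq\mathcal H$, the minimax prediction risk is
$$\mathrm{Risk}_n(\mathcal P)=\inf_Q\sup_{P\in\mathcal P}\mathbb E_P\,\mathrm{KL}\big(P(\cdot\mid X_1^n)\,\Vert\,Q(\cdot\mid X_1^n)\big),$$
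where both conditionals are laws of $X_{n+1}$. The Hellinger distance is $h(\mu,\nu)=\Vert\sqrt\mu-\sqrt\nu\Vert_2$, and the affinity is $\mathrm{BC}=\sum\sqrt{\mu\nu}=1-h^2/2$. We write $h_m$ and $\mathrm{BC}_m$ for these quantities on the first $m$ symbols. The distance $h_m$ is nondecreasing in $m$.

**Mixing.** Both of our conditions concern the kernel
$$\Gamma(u,j\mid i)=\mathbb P(X_1^{r-1}=u,\ Z_r=j\mid Z_0=i),$$
where $r\ge1$ is an integer. For $r=1$ this kernel is $M$. Let $K\ge1$.

**Assumption 1 (Overlap).** $\mathrm{TV}(\Gamma(\cdot\mid i),\Gamma(\cdot\mid i'))\le1-1/K$ for all $i,i'$.

**Assumption 2 (Bounded ratio).** $\Gamma(\cdot\mid i)\le K\,\Gamma(\cdot\mid i')$ entrywise for all $i,i'$.

Call the resulting classes $\mathcal A_{r,K}$ and $\mathcal B_{r,K}$. Both grow with $r$ and $K$, and $\mathcal B_{r,K}\subseteq\mathcal A_{r,K}$. We say that $M$ has *gap* $\gamma\in(0,1)$ if, apart from one copy of the eigenvalue $1$, all its eigenvalues have modulus at most $1-\gamma$.

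**Proposition 1 (Standard classes).**

(a) If $M(i,j)\le KM(i',j)$ for all $i,i',j$ (two-sided Doeblin), then $P\in\mathcal B_{1,K}$. This holds whenever all entries of $M$ are at least $1/K$.

(b) If $M^r$ satisfies the condition in (a) with ratio $K_0$, and $T(i,a)\le K_1T(i',a)$ for all $i,i',a$, then $P\in\mathcal B_{r,K}$ with $K=K_0K_1^{r-1}$.

(c) If $M(i,\cdot)\ge\gamma\nu$ for all $i$ and some probability vector $\nu$ (one-sided Doeblin), or if $k=2$ and $M$ has gap $\gamma$, then $P\in\mathcal A_{1,1/\gamma}$.

(d) If $M$ has gap $\gamma$ and the *emission overlap* $\sum_a\min_iT(i,a)$ is at least $\eta>0$, then $P\in\mathcal A_{r,K}$ with $r=k\lceil\gamma^{-1}\log 4k\rceil$ and $K=2\eta^{1-r}$.

## 4 Comparing two models

Two HMMs that agree on sufficiently long blocks agree on all blocks (Blackwell and Koopmans, 1957). We need a quantitative form of this fact that has no additive error and no dependence on condition numbers.

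**Theorem 1 (Block comparison).** Let $K\ge3$ and $m=\lceil C_0k^{16}rK^3\rceil$, where $C_0$ is a sufficiently large universal constant. Let $P,P'\in\mathcal B_{r,K}$ and $n\ge1$.

(a) The affinity satisfies
$$\mathrm{BC}_n(P,P')\le\exp\Big(-\Big\lfloor\frac n{2m}\Big\rfloor\frac{h_m(P,P')^2}{36K}\Big).$$

(b) If $P(a)$ and $P'(a)$ are positive and within a factor $K$ of each other for every symbol $a$, then
$$\mathrm{KL}(P^n\Vert P'^n)\le Cr^2K^{10}\,n\,h_m(P,P')^2.$$

Since $\mathrm{KL}\ge-2\log\mathrm{BC}$, the two parts bound the KL rate above and below by multiples of $h_m^2$.

*Proof sketch for (b).* Let $a_L$ be the mean square change in the log-ratio of the two predictors when the context grows from $L$ to $L+1$ symbols. Forgetting makes $a_L$ decay exponentially, but its prefactor need not be proportional to $h_m^2$. We show that the Hankel matrix $(a_{i+j})$ is within a bounded factor, entry by entry, of a matrix of rank at most $4k^8$. A late peak of the exponentially tilted sequence would give that matrix a large, diagonally dominant submatrix after rescaling. The tail of $(a_L)$ is therefore controlled by its first $m$ terms (Appendix A.3).

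## 5 Predicting the next symbol

**Theorem 2 (Parametric rate).** For all $n,r,K\ge1$,
$$\mathrm{Risk}_n(\mathcal B_{r,K})\le\frac{Cd\log(drK)}n.$$

*Proof sketch.* We predict with the uniform mixture over a net of the class in the distance $h_m$. By Theorem 1(b), some net point is within constant KL of the true trajectory law. By Theorem 1(a), the first half of the trajectory discounts all net points outside a polynomially larger ball. The block law is a polynomial of degree $2m$ in at most $d$ parameters, so that ball holds $(drK)^{O(d)}$ net points for every $n$ (Appendix A.4).

**Theorem 3 (Rate under overlap).** For all $n\ge3$ and $r,K\ge1$,
$$\mathrm{Risk}_n(\mathcal A_{r,K})\le\frac{Cd\log(drK\log n)}n.$$

*Proof sketch.* The filter now forgets only on average. We use blocks whose length is logarithmic in $n$, and the block length enters the packing bound through its logarithm (Appendix A.4).

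**Minimax optimality and the hierarchy of rates.** Neither the factor $d$ in Theorem 2 nor the factor $\log\log n$ in Theorem 3 can be removed.

**Proposition 2 (Dimension lower bound).** For $K>1$, $\limsup_{n\to\infty}n\,\mathrm{Risk}_n(\mathcal B_{r,K})\ge d/4$.

**Theorem 4 (A spectral gap does not suffice).** For every $\gamma\in(0,1)$ there are $p,c_\gamma>0$ with the following property. Let $\mathcal P$ consist of the HMMs with $k=\ell=2$, gap $\gamma$, emission overlap at least $1/4$, and all emission probabilities at least $p$. Then, for all sufficiently large $n$,
$$\mathrm{Risk}_n(\mathcal P)\ge c_\gamma\frac{\log\log n}n.$$

*Proof sketch.* A rare hidden state emits bursts of biased symbols against an i.i.d. background. We tune the holding probability so that the information about the bias comes from bursts of length $\Theta(\log n)$. Such bursts distinguish $(\log n)^{1/3}$ values of the bias, which act as nearly orthogonal alternatives (Appendix A.5).

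Stationary two-state chains are reversible, so the spectral-gap theorem for Markov chains fails for the smallest nontrivial HMMs.

**Corollary 1 (Exact orders).** Fix $k,\ell\ge2$, $r\ge1$ and $K>1$. As $n\to\infty$,
$$\mathrm{Risk}_n(\mathcal B_{r,K})=\Theta\Big(\frac1n\Big),\qquad\mathrm{Risk}_n(\mathcal A_{r,K})=\Theta\Big(\frac{\log\log n}n\Big).$$
The second order also holds for two-state models with a fixed gap. For any $k$, it holds for models with a fixed gap and emission overlap at least a fixed $\eta\in(0,1/4]$.

## 6 Discussion

Together with the result of Han, Jiang and Wu (2024), these bounds give three rates for HMMs of fixed size. The risk has order $(\log n)/n$ without assumptions, $(\log\log n)/n$ under a one-sided Doeblin condition, and $1/n$ under a two-sided one. Non-identifiability alone therefore does not slow prediction, while rare hidden states can slow it even under fast mixing.

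Three questions remain. We do not know whether the factor $\log d$ in Theorem 2 is necessary. For $k\ge3$ with a gap and no emission overlap, we rule out the parametric rate but do not improve the upper bound $O((\log n)/n)$. Finally, our predictors mix over large nets, and we make no claim of computational efficiency.

# Appendix

## A Proofs

Appendix A.1 proves three lemmas that need no mixing assumption, and Appendix A.2 verifies the standard classes. Appendix A.3 proves the block comparison. The upper and lower risk bounds follow in Appendices A.4 and A.5.

### A.1 Bounding lemmas

We first record two elementary facts. For $P\in\mathcal H$, the entropies $H_t=H(X_{t+1}\mid X_1^t)$ decrease to a limit $H_\infty$, and
$$\sum_{t=0}^{N-1}(H_t-H_\infty)=I(X_1^N;X_{\le0})\le H(Z_0)\le\log k.\tag{1}$$
Next, define conditionals arbitrarily on null contexts. For a word $u$ and a symbol $b$,
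$$\sqrt{P(u)}\big(\sqrt{P(b|u)}-\sqrt{P'(b|u)}\big)=\big(\sqrt{P(ub)}-\sqrt{P'(ub)}\big)+\big(\sqrt{P'(u)}-\sqrt{P(u)}\big)\sqrt{P'(b|u)}.$$
The triangle inequality then gives, for the next-symbol laws,
$$\mathbb E_P\,h^2\big(P(\cdot\mid X_1^j),P'(\cdot\mid X_1^j)\big)\le4h_{j+1}(P,P')^2.\tag{2}$$

**Lemma 1 (Prediction by a mixture).** Let $N=\lceil n/2\rceil$, let $\mathcal N$ be a finite family of laws on $[\ell]^{2N}$, and let $S=\sum_{P'\in\mathcal N}P'$. There is a predictor whose risk at every $P\in\mathcal H$ is at most
$$\frac1N\Big[\mathbb E_P\log\frac{P(X_1^{2N})}{S(X_1^{2N})}+2\log\sum_{P'\in\mathcal N}\mathrm{BC}_N(P,P')+\log k\Big],$$
whenever the first term is finite.

*Proof.* Let $S(u)$ be the mass of the prefix $u$ and let $S(b\mid u)=S(ub)/S(u)$. Predict with
$$Q(\cdot\mid x_1^n)=\frac1N\sum_{t=N}^{2N-1}S(\cdot\mid x_{n-t+1}^n).$$
By convexity and stationarity, its expected log-loss is at most $N^{-1}\mathbb E\log[S(X_1^N)/S(X_1^{2N})]$. The true predictor has log-loss $H_n\ge H_\infty$. By (1), $NH_\infty\ge\mathbb E\log[P(X_1^N)/P(X_1^{2N})]-\log k$. It remains to subtract and to note that, by Jensen's inequality,
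$$\mathbb E\log\frac{S(X_1^N)}{P(X_1^N)}\le2\,\mathbb E\log\sum_{P'}\sqrt{\frac{P'(X_1^N)}{P(X_1^N)}}\le2\log\sum_{P'}\mathrm{BC}_N(P,P').\qquad\square$$

The next lemma controls this sum. Its bound depends on two radii only through their ratio.

**Lemma 2 (Scale-free packing).** Let $\mathcal N\subseteq\mathcal H$ be $\varepsilon$-separated in $h_m$ and let $P_0\in\mathcal H$. For $\delta\ge\varepsilon$, at most $(dm\delta/\varepsilon)^{Cd}$ members of $\mathcal N$ are within $h_m$-distance $\delta$ of $P_0$. Consequently, for $\Lambda\ge1$,
$$\sum_{P'\in\mathcal N}\exp\Big(-\frac{h_m(P_0,P')^2}{\Lambda\varepsilon^2}\Big)\le(dm\Lambda)^{Cd}.\tag{3}$$

*Proof.* Unmarked sums run over words of length $m$. Define
$$\Psi(f)=\sum\Big(\sqrt{P_0^2+f^2}-P_0\Big).$$
Each summand equals $f^2/(\sqrt{P_0^2+f^2}+P_0)$, so
$$\sum\frac{f^2}{2P_0+|f|}\le\Psi(f)\le\frac32\sum\frac{f^2}{2P_0+|f|},$$
with $0/0=0$. Let $P\ne P'$ be members of $\mathcal N$ in the ball. Since $2P_0+|P-P_0|\ge P+P_0$,
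$$\Psi(P-P_0)\le3h_m(P,P_0)^2\le3\delta^2.\tag{4}$$

Put $f=P-P'$, $h=h_m(P,P')\in[\varepsilon,2\delta]$, and $g=|\sqrt P-\sqrt{P'}|/(\sqrt P+\sqrt{P'})\le1$. Then $h^2=\sum|f|g$ and $\sum Pg^2\le h^2$. Using $P_0\le2P+2(\sqrt P-\sqrt{P_0})^2$, we get
$$\sum(2P_0+|f|)g^2\le5h^2+4\delta^2\le24\delta^2.$$
By Cauchy–Schwarz,
$$\Psi(P-P')\ge\frac{\varepsilon^4}{24\delta^2}.\tag{5}$$

*A random separating hyperplane.* For $a\ge0$, the function $t\mapsto\exp(-(\sqrt{a^2+t^2}-a)/\delta^2)$ is a characteristic function. The law is Cauchy for $a=0$ and normal inverse Gaussian for $a>0$. Draw independent $\xi_u$ from these laws with $a=P_0(u)$, and put $G(f)=\sum_u\xi_uf(u)$. Then $\mathbb Ee^{iG(f)}=e^{-\Psi(f)/\delta^2}$.

Let $U=G(P-P_0)$, $V=G(P'-P_0)$ and $\eta=(\varepsilon/\delta)^4/48$. By (5),
$$\mathbb E\min(|U-V|,2)\ge1-\mathbb E\cos(U-V)\ge\eta.$$
By (4) and convexity of $\Psi$, we have $1-\mathbb Ee^{itU}\le3|t|$ for $|t|\le1$. The truncation inequality for characteristic functions gives, for $0<s\le1$,
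$$\mathbb P(|U|>2/s)\le\frac1s\int_{-s}^s(1-\mathbb Ee^{itU})\,dt\le3s.$$
Taking $s=\eta/12$ shows that $\mathbb E[\min(|U-V|,2);\,|U|\le24/\eta]\ge\eta/2$. An independent threshold $b$, uniform on $[-26/\eta,26/\eta]$, therefore lies strictly between $U$ and $V$ with probability at least $\eta^2/104$.

*Counting.* Suppose the ball contains $J\ge3$ members. By a union bound over pairs, some $D=\lceil208\eta^{-2}\log J\rceil$ realizations of $(G,b)$ separate all of them. Each function $G(P-P_0)-b$ is a polynomial of degree at most $2m$ in the free entries of $(\pi,M,T)$, and there are at most $d$ such entries.

Any $D$ real polynomials of degree at most $2m$ in $d$ variables have at most $(CmD)^d$ sign patterns in $\{-1,0,1\}^D$ (Warren, 1968; Pollack and Roy, 1993). Thus
$$\log J\le d\log\big(Cm(\delta/\varepsilon)^8\big)+d\log\log J.$$
The inequality $d\log x\le x/2+d\log 2d$, applied at $x=\log J$, proves the first claim. Grouping the members by distance bounds the sum in (3) by $\sum_{j\ge1}(dm\sqrt{j\Lambda})^{Cd}e^{1-j}$, which is at most $(dm\Lambda)^{C'd}$. $\square$

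The last lemma is in the spirit of Turán's power-sum inequalities and of Bochi's (2003) inequalities for matrix products. It applies to sequences that have low rank only up to a multiplicative error.

**Lemma 3 (Low-rank sequences peak early).** Let $\lambda\in(0,1]$ and $\kappa\ge1$. Let $(a_L)_{L\ge0}$ be nonnegative with $\sup_La_Le^{2\lambda L}<\infty$. Suppose a matrix $(B_{ij})_{i,j\ge0}$ of rank at most $R$, where $R\ge1$, satisfies
$$a_{i+j}/\kappa\le B_{ij}\le\kappa\,a_{i+j}.$$
Then $a_Le^{\lambda L}$ attains its maximum at some $L\le CR^2\log(2\kappa)/\lambda$.

*Proof.* Assume the sequence is nonzero. For $t<2\lambda$, let $L(t)$ be the smallest maximizer of $a_Le^{tL}$. It is finite and nondecreasing in $t$. Put $c_*=2\log(4\kappa^2)$. We claim that, for every integer $s\ge1$ and $y=c_*/s$ with $t+y<2\lambda$,
$$L(t)\ge Rs\quad\Longrightarrow\quad L(t+y)-L(t-y)>s/2.\tag{6}$$

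Suppose not. Write $L=L(t)$, $L_\pm=L(t\pm y)$ and $b_j=a_je^{tj}$. Both $L_\pm$ are within $s/2$ of $L$, so for every $j$,
$$b_je^{\pm yj}\le b_{L_\pm}e^{\pm yL_\pm}\le b_Le^{\pm yL+ys/2}.$$
Hence $b_{L+is}\le b_L(4\kappa^2)^{-|i|}$ for $1\le|i|\le R$. Consider the matrix
$$\widetilde B_{ij}=e^{tis}\,B_{is,\,L-js}\,e^{t(L-js)},\qquad0\le i,j\le R.$$
It has rank at most $R$, and $\widetilde B_{ij}$ is within a factor $\kappa$ of $b_{L+(i-j)s}$. Its diagonal entries are at least $b_L/\kappa$. Its off-diagonal row sums are at most $2\kappa b_L/(4\kappa^2-1)<b_L/\kappa$. It is therefore invertible and has rank $R+1$. This contradiction proves (6).

Now let $s_0=\lceil16Rc_*/\lambda\rceil$ and $s_i=2^is_0$. Define $t_0=\lambda$ and $t_{i+1}=t_i+4Rc_*/s_i$, so that every $t_i\le3\lambda/2$. If $L(t_i)\ge Rs_i$, then applying (6) on $2R$ consecutive intervals of length $2c_*/s_i$ gives $L(t_{i+1})\ge Rs_{i+1}$. Thus $L(\lambda)\ge Rs_0$ would force $L(3\lambda/2)=\infty$. We conclude that $L(\lambda)<Rs_0$. $\square$

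### A.2 Mixing in standard classes

The *Dobrushin coefficient* of a kernel is the largest total variation distance between two of its rows. It equals the kernel's $\ell_1$ operator norm on zero-sum row vectors.

*Proof of Proposition 1.* Part (a) is the definition. In (c), the Dobrushin coefficient of $M$ is at most $1-\gamma$; for two states it equals the modulus of the second eigenvalue. Part (b) follows from
$$M^r(i,j)\prod_{t<r}\min_zT(z,u_t)\le\Gamma(u,j\mid i)\le M^r(i,j)\prod_{t<r}\max_zT(z,u_t).\tag{7}$$

For (d), let $g=\lceil\gamma^{-1}\log4k\rceil$ and let $W$ be the restriction of $M^g$ to zero-sum row vectors. Its powers have norm at most $1$, and its $k-1$ eigenvalues have modulus at most $1/(4k)$. By Cayley–Hamilton,
$$\Vert W^{k-1}\Vert\le\big(1+\tfrac1{4k}\big)^{k-1}-1<\tfrac12.$$
Any two rows of $M^{kg}$ therefore share mass at least $1/2$. By (7), any two rows of $\Gamma$ share mass at least $\eta^{r-1}/2$. $\square$

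### A.3 From blocks to trajectories

Under Assumption 2, the laws of $X_{\ge1}$ given different values of $Z_0$ are within a factor $K$ of each other. Hence, for all words $v,w$,
$$K^{-1}P(v)P(w)\le P(vw)\le KP(v)P(w).\tag{8}$$

*Proof of Theorem 1(a).* Let $g=r\lceil K\log4k\rceil$, so that $2kg\le m$. Both $M^g$ and $M'^g$ have Dobrushin coefficient at most $1/(4k)$. Let $z_1,\dots,z_{2k-2}$ list their eigenvalues on zero-sum row vectors, with multiplicity, and put
$$q(z)=\prod_i\frac{z-z_i}{1-z_i}=\sum_{j=0}^{2k-2}q_jz^j,\qquad\sum_j|q_j|\le\Big(\frac{4k+1}{4k-1}\Big)^{2k}\le3.$$
By Cayley–Hamilton, $\mu\,q(M^g)=\pi$ and $\mu\,q(M'^g)=\pi'$ for every probability row vector $\mu$.

Fix a word $v$ with $P(v)P'(v)>0$. Let $F_j$ and $F_j'$ be the conditional laws of symbols $gj+1,\dots,gj+m$ after $v$ under the two models. Then
$$P^m-P'^m=\sum_jq_j(F_j-F_j'),$$
and (8) gives $F_j+F_j'\le K(P^m+P'^m)$. In the norm $\Vert f\Vert^2=\sum f^2/(P^m+P'^m)$ we obtain
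$$h_m(P,P')\le\Vert P^m-P'^m\Vert\le3\max_j\Vert F_j-F_j'\Vert\le3\sqrt{2K}\,\max_jh(F_j,F_j').$$
All these blocks lie among the $2m$ symbols after $v$. The conditional laws of those $2m$ symbols therefore have affinity at most $1-h_m^2/(36K)$. Summing over $v$ of length $t$ gives $\mathrm{BC}_{t+2m}\le(1-h_m^2/(36K))\,\mathrm{BC}_t$, and iteration proves (a). $\square$

*Proof of Theorem 1(b).* By (8), all words have positive probability under both models. Define
$$\Delta_L=\log\frac{P(X_0\mid X_{-L}^{-1})}{P'(X_0\mid X_{-L}^{-1})},\qquad a_L=\Vert\Delta_{L+1}-\Delta_L\Vert^2,$$
where norms are now in $L^2(P)$. For symbols $x,y$ and a word $u$, let
$$\chi(x,u,y)=\frac{P(y\mid xu)}{P(y\mid u)}=\frac{P(xuy)P(u)}{P(xu)P(uy)},$$
and define $\chi'$ likewise. By (8), $\chi,\chi'\in[K^{-2},K^2]$ and $|\Delta_L|\le3\log K$. Moreover,
$$a_L=\sum_{x,y}\sum_{|u|=L}P(xuy)(\log\chi-\log\chi')^2.\tag{9}$$

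*Decay.* Given $X_1^L=u$, the states $Z_0,Z_r,\dots,Z_{r\lfloor L/r\rfloor}$ form a Markov chain. Each of its kernels has rows proportional to $\Gamma(v,j\mid i)\psi(j)$, where $v$ is a subword of $u$ and $\psi(j)$ is the likelihood of the remaining symbols. Any two rows are within a factor $K^2$, so the Dobrushin coefficient is at most $1-K^{-2}$.

Both $P(y\mid xu)$ and $P(y\mid u)$ are averages over $i$ of $\mathbb P(X_{L+1}=y\mid Z_0=i,X_1^L=u)$. They therefore differ by at most $(1-K^{-2})^{\lfloor L/r\rfloor}$. The same holds for $P'$. Since $P(y\mid u)\ge P(y)/K>0$, and likewise for $P'$,
$$\sup_La_Le^{2\lambda L}<\infty\qquad\text{for }\lambda=1/(rK^2).$$
The value of this supremum will not matter.

*Rank.* Clearing denominators gives
$$F(x,u,y):=(\chi-\chi')\,P(xu)P(uy)P'(xu)P'(uy)$$
$$=P(xuy)P(u)P'(xu)P'(uy)-P'(xuy)P'(u)P(xu)P(uy).$$
Split $u=vw$. Summing over the hidden state at the split writes each probability in the last line as an inner product in $\mathbb R^k$, between a vector determined by $(x,v)$ and one determined by $(w,y)$. Taking tensor products,
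$$F(x,vw,y)=\langle\alpha_{x,v},\beta_{w,y}\rangle\quad\text{with}\quad\alpha_{x,v},\beta_{w,y}\in\mathbb R^{2k^4}.$$
Put $\omega(x,v)=[P(x)P'(x)^2P(v)^3P'(v)^4]^{-1}$ and
$$B_{ij}=\sum_{x,\,|v|=i}\ \sum_{y,\,|w|=j}\omega(x,v)\,\omega(y,w)\,F(x,vw,y)^2.$$
This is the inner product of $\sum_{x,|v|=i}\omega(x,v)\alpha_{x,v}^{\otimes2}$ with $\sum_{y,|w|=j}\omega(y,w)\beta_{w,y}^{\otimes2}$. Hence $B$ has rank at most $4k^8$.

In (9), $|\log\chi-\log\chi'|$ is within a factor $K^2$ of $|\chi-\chi'|$. Express $\chi-\chi'$ through $F$, and use (8) to factor each remaining probability over the pieces $x,v,w,y$. This takes a bounded number of applications of (8), whatever the lengths of $v$ and $w$. Thus $B_{ij}$ is within a factor $K^C$ of $a_{i+j}$.

*Summing the tail.* By Lemma 3, there is $m_0\le Ck^{16}rK^2\log K$ such that
$$a_L\le e^{-\lambda(L-m_0)}a_{m_0}\qquad\text{for all }L\ge m_0.$$
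For large $C_0$ we have $m_0\le m-2$. Since $|\log z|\le2K^{3/2}|\sqrt z-1|$ for $z\ge K^{-3}$, (2) gives
$$\Vert\Delta_j\Vert\le D:=4K^{3/2}h_m(P,P')\qquad\text{for all }j\le m-1.$$
In particular $\sqrt{a_{m_0}}\le2D$. For every $L$, the triangle inequality now gives
$$\Vert\Delta_L\Vert\le D+\frac{2D}{1-e^{-\lambda/2}}\le\frac{7D}\lambda.$$
Finally, $\mathbb Ee^{-\Delta_L}=1$ and $|\Delta_L|\le3\log K$, so
$$\mathbb E\Delta_L=\mathbb E[\Delta_L-1+e^{-\Delta_L}]\le\tfrac12K^3\Vert\Delta_L\Vert^2\le Cr^2K^{10}h_m^2.$$
The chain rule $\mathrm{KL}(P^n\Vert P'^n)=\sum_{L<n}\mathbb E\Delta_L$ completes the proof. $\square$

### A.4 Upper bounds on the risk

Throughout, $N=\lceil n/2\rceil$. We may enlarge $K$ so that $K\ge3$.

*Proof of Theorem 2.* Take $m$ from Theorem 1 and $\varepsilon^2=1/(16N\ell r^2K^{10})$. Let $\mathcal B^+$ consist of the members of $\mathcal B_{r,K}$ in which every symbol has probability at least $1/(4N\ell)$. Let $\mathcal N$ be a maximal $\varepsilon$-separated subset of $\mathcal B^+$ in $h_m$. We fix $P\in\mathcal B_{r,K}$ and bound the terms in Lemma 1.

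*Approximation.* Obtain $\widetilde P$ from $P$ by replacing each symbol, independently with probability $1/(4N)$, by a uniform symbol. This composes $\Gamma$ with a channel, so $\widetilde P\in\mathcal B^+$. Also $P^{2N}\le2\widetilde P^{2N}$.

Choose $\bar P\in\mathcal N$ within $\varepsilon$ of $\widetilde P$. Since $\varepsilon\le\frac12(4N\ell)^{-1/2}$, the symbol probabilities of $\widetilde P$ and $\bar P$ are within a factor $9/4\le K$. Theorem 1(b) gives $\mathrm{KL}(\widetilde P^{2N}\Vert\bar P^{2N})\le C$. The negative part of a log-likelihood ratio has mean at most $1$, so
$$\mathbb E_P\log\frac{P^{2N}}S\le\log2+2\,\mathbb E_{\widetilde P}\log_+\frac{\widetilde P^{2N}}{\bar P^{2N}}\le C.$$

*Estimation.* By Theorem 1(a), every $P'\in\mathcal N$ satisfies
$$\mathrm{BC}_N(P,P')\le2\exp\Big(-\frac{Nh_m(P,P')^2}{72Km}\Big).$$
Apply (3) with $\Lambda=72Km/(N\varepsilon^2)$. Both $m$ and $\Lambda$ are at most $(drK)^C$. Hence $\log\sum_{P'}\mathrm{BC}_N(P,P')\le Cd\log(drK)$, and Lemma 1 gives the theorem. $\square$

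*Proof of Theorem 3.* For a large universal constant $C_1$, put
$$t=\lceil C_1Kd\log(drKn)\rceil,\qquad m=rt+1,\qquad\zeta=(1-1/K)^t\le(drKn)^{-C_1d}.$$
Let $G=\log(k(2N+1)^d)$ and $\varepsilon^2=1/(NG^2)$. Let $\mathcal N$ be a maximal $\varepsilon$-separated subset of $\mathcal A_{r,K}$ in $h_m$. Lemma 2 with $\delta=2$ gives $|\mathcal N|\le(C_1drKn)^{Cd}$, where $C$ does not depend on $C_1$. We can therefore choose $C_1$ so that
$$N\zeta\log k\le G^{-2},\qquad3|\mathcal N|\sqrt{N\zeta}\le1.\tag{10}$$

We apply Lemma 1 to $\mathcal N\cup\{U\}$, where $U(x)\propto\sup_{P\in\mathcal H}P(x)$ is Shtarkov's distribution on $[\ell]^{2N}$. The joint probability of a state sequence and a symbol sequence depends only on the first state and the $d$ transition and emission counts. These data take at most $e^G$ values, and each value contributes at most $1$ to $\sum_{z,x}\sup_PP(z,x)$. Hence $P^{2N}\le e^GU$ for every $P\in\mathcal H$.

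*Forgetting.* A channel with Dobrushin coefficient $c$ contracts KL divergence, and hence mutual information, by the factor $c$ (Cohen et al., 1993). For a model in $\mathcal A_{r,K}$, let $I_j=I(Z_0;Z_{jr}\mid X_1^{jr})$. Applying the contraction conditionally on $X_1^{jr}$ gives
$$I_{j+1}\le I\big(Z_0;\,X_{jr+1}^{(j+1)r},Z_{(j+1)r}\mid X_1^{jr}\big)\le(1-1/K)I_j.$$
Therefore
$$I(X_m;X_{\le0}\mid X_1^{m-1})\le I_t\le\zeta\log k.\tag{11}$$

*Approximation.* Fix $P\in\mathcal A_{r,K}$ and choose $\bar P\in\mathcal N$ within $\varepsilon$ of it. Define a law $Q$ on $[\ell]^{2N}$ by its next-symbol conditionals. Each is the average of the conditionals of $P$ and $\bar P$ given the last $m-1$ symbols, or given all earlier symbols if there are fewer.

For any laws $\mu,\nu$, the $\chi^2$ bound on KL gives $\mathrm{KL}(\mu\Vert\frac{\mu+\nu}2)\le h^2(\mu,\nu)$. By the chain rule, (2) and (11), both $\mathrm{KL}(P^{2N}\Vert Q)$ and $\mathrm{KL}(\bar P^{2N}\Vert Q)$ are at most $2N(\zeta\log k+4\varepsilon^2)$. Pinsker's inequality and (10) give $\mathrm{TV}(P^{2N},\bar P^{2N})\le5/G$. The event $\{P^{2N}>2\bar P^{2N}\}$ thus has $P$-probability at most $10/G$. Using $U$ on this event and $\bar P$ off it,
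$$\mathbb E_P\log\frac{P^{2N}}S\le\log2+10.$$

*Estimation.* Keep $\lfloor N/2m\rfloor$ blocks of length $m$ from $X_1^N$, separated by gaps of length $m$. The matrix $M^m$ has Dobrushin coefficient at most $\zeta$. Under every model in the class, the blocks are therefore within total variation $N\zeta$ of independent blocks. Changing one law by $N\zeta$ in total variation changes an affinity by at most $\sqrt{2N\zeta}$. Hence
$$\mathrm{BC}_N(P,P')\le e\cdot\exp\Big(-\frac{Nh_m(P,P')^2}{4m}\Big)+3\sqrt{N\zeta}.$$
Sum over $\mathcal N$ using (10) and (3) with $\Lambda=4mG^2$. The law $U$ adds at most $1$. The logarithm of the total is at most $Cd\log(dmG)\le Cd\log(drK\log n)$, and Lemma 1 gives the theorem. $\square$

### A.5 Lower bounds on the risk

For a random model $\theta$ in a class, the minimax risk is at least the Bayes risk $I(\theta;X_{n+1}\mid X_1^n)$.

*Proof of Proposition 2.* The pair $(M,T)$ has $d_0=k(k+\ell-2)\ge d/2$ free entries. For $K>1$, the class contains a nonempty open set of pairs with positive entries. Outside a proper algebraic subset, the law of $2k-1$ consecutive symbols determines $(M,T)$ up to relabeling the states (Allman, Matias and Rhodes, 2009, Thm. 6). The map to this law therefore has an injective differential at some point of the open set, and it is bi-Lipschitz on a small cube around that point.

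Let $\theta$ be uniform on a grid of mesh $n^{-1/2}\log n$ in the cube. Empirical block frequencies have variance $O(1/n)$, uniformly on the cube, so they identify $\theta$ with probability tending to one. By Fano's inequality and the chain rule,
$$(1-o(1))\frac{d_0}2\log n\le I(\theta;X_1^n)\le\log\ell+\sum_{t=1}^{n-1}\mathrm{Risk}_t(\mathcal B_{r,K}).$$
This forces $\limsup_tt\,\mathrm{Risk}_t(\mathcal B_{r,K})\ge d_0/2$. $\square$

*Proof of Theorem 4.* In this proof, constants may depend on $\gamma$. All estimates are uniform in $q,q'\in[\frac12,\frac34]$ and hold for sufficiently small $\varepsilon>0$.

*Construction.* Let $p=((1-\gamma)/4)^3$. State $0$ emits $\mathrm{Ber}(p)$ and state $1$ emits $\mathrm{Ber}(q)$, so the emission overlap is $p+1-q\ge1/4$. Let $P_0$ be the i.i.d. $\mathrm{Ber}(p)$ law, with expectation $\mathbb E_0$. Let $\rho_q$ be the likelihood ratio of $\mathrm{Ber}(q)$ to $\mathrm{Ber}(p)$, and set
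$$\lambda_q=(\mathbb E_0\rho_q^{3/2})^{-2/3},\qquad w_q=\lambda_q\rho_q.$$
Then $c\le\lambda_q\le p^{1/3}/q\le(1-\gamma)/2$. Since $\mathbb E_0w_q^{3/2}=1$, there is a law $\mu_q$ with density $w_q^{3/2}$ relative to $\mathrm{Ber}(p)$.

Define $P_q$ by $M(0,1)=\varepsilon$ and $M(1,1)=\varepsilon+\lambda_q$. The second eigenvalue of $M$ is $\lambda_q$, so $P_q\in\mathcal P$. The stationary mass of state $1$ is at most $2\varepsilon$.

*Bounding the information.* We drop the subscript $q$ in this step. Under $P_q$, let $y=\mathbb P(Z_0=1\mid X_{<0})$ and $b=\mathbb P(Z_0=1\mid X_{\le0})$. By stationarity, $y'=\varepsilon+\lambda b$ has the same law as $y$, and $\mathbb Ey\le2\varepsilon$. Bayes' rule gives
$$\mathbb E[b^s\mid X_{<0}]=y^sf_s(y),\qquad f_s(y)=\mathbb E_0\big[\rho^s(1+y(\rho-1))^{1-s}\big].$$
The function $f_{3/2}$ is convex, with $f_{3/2}(0)=\lambda^{-3/2}$ and $f_{3/2}(1)=1$. Thus $\lambda^{3/2}f_{3/2}(y)\le1-(1-\lambda^{3/2})y$. Taking expectations in $y'^{3/2}\le(\lambda b)^{3/2}+\frac32\varepsilon\sqrt{y'}$ yields
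$$(1-\lambda^{3/2})\,\mathbb Ey^{5/2}\le\tfrac32\varepsilon\sqrt{2\varepsilon}.$$

Since $\rho$ is bounded above and away from zero, $f_2(y)\ge\mathbb E_0\rho^2-Cy$. Hence
$$\mathbb Ey^2\ge\lambda^2\,\mathbb Eb^2\ge(\mathbb E_0w^2)\,\mathbb Ey^2-C\,\mathbb Ey^3.$$
Strict Jensen and compactness in $q$ give $\mathbb E_0w^2\ge1+c$. It follows that $\mathbb Ey^2\le C\,\mathbb Ey^3\le C\varepsilon^{3/2}$.

The law of $X_0$ given $X_{<0}$ has $\chi^2$-divergence at most $Cy^2$ from $\mathrm{Ber}(p)$. By the chain rule and convexity of KL,
$$\mathrm{KL}(P_q^n\Vert P_0^n)\le Cn\varepsilon^{3/2}.\tag{12}$$

*Detecting bursts.* Let $L=\log(1/\varepsilon)$ and $B=2\lceil L^2\rceil$. For an interval $I\subseteq[B]$, put $W_q(I)=\prod_{t\in I}w_q(X_t)$. For a constant $\beta\ge1$ chosen below, let
$$A_q=\{W_q(I)\ge\beta/\varepsilon\text{ for some interval }I\subseteq[B]\}.$$
From each left endpoint, $W_q^{3/2}$ is a mean-one martingale under $P_0$. The maximal inequality gives
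$$P_0(A_q)\le B(\varepsilon/\beta)^{3/2}.\tag{13}$$

Under $P_q$, for each $s\in\{2,\dots,B/2+1\}$, the first visit of the block to state $1$ occurs at time $s$ with probability at least $\varepsilon/2$. Let $\sigma$ be the number of symbols, counted from $s$, at which the product of the $w_q$ first reaches $\beta/\varepsilon$. Let $W$ be the product at that time, so that $W\le C\beta/\varepsilon$. Given the first visit at $s$, the probability that $\sigma\le B/2$ and the chain stays in state $1$ for these $\sigma$ symbols is at least
$$\mathbb E_0[W;\ \sigma\le B/2]=\mathbb E_{\mu_q}[W^{-1/2};\ \sigma\le B/2]\ge c(\varepsilon/\beta)^{1/2}\,\mathbb P_{\mu_q}(\sigma\le B/2).$$
Here $\mathbb P_{\mu_q}$ is the i.i.d. law with marginal $\mu_q$. Under it, the bounded increments $\log w_q$ have mean $\frac23\mathrm{KL}(\mu_q\Vert\mathrm{Ber}(p))\ge c$. As $B/2\ge L^2$, the last probability tends to one. Summing over $s$,
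$$P_q(A_q)\ge cB\varepsilon^{3/2}\beta^{-1/2},\tag{14}$$
where $c$ does not depend on $\beta$.

*Separating the alternatives.* Suppose $|q-q'|\ge L^{-1/3}$. We split $P_{q'}(A_q)$ by the number of runs of state $1$ in the block. Paths with no run contribute at most $P_0(A_q)$. Paths with two or more runs have probability at most $(2B\varepsilon)^2=o(\varepsilon^{3/2})$.

The path whose only run is $I'$ has probability at most $2\varepsilon(\lambda_{q'}+\varepsilon)^{|I'|-1}\le C\varepsilon\lambda_{q'}^{|I'|}$. It therefore contributes at most $C\varepsilon\,\mathbb E_0[W_{q'}(I');A_q]$. On $A_q$, some interval $I$ with $|I|\ge cL$ satisfies $(\varepsilon W_q(I))^{1/2}\ge1$. The total contribution of the single-run paths is thus at most
$$C\varepsilon^{3/2}\sum_{I'}\ \sum_{I:\,|I|\ge cL}\mathbb E_0\big[W_{q'}(I')W_q(I)^{1/2}\big].\tag{15}$$
Each expectation factors over positions:

- A position in $I'\setminus I$ contributes $\lambda_{q'}\le1$.
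- A position in $I\setminus I'$ contributes at most $\lambda_q^{1/2}\le2^{-1/2}$.
- A position in $I\cap I'$ contributes $\sum\mu_{q'}^{2/3}\mu_q^{1/3}\le\mathrm{BC}(\mu_q,\mu_{q'})^{2/3}\le1-c(q-q')^2$.

The last item uses Hölder's inequality and the fact that the odds of $\mu_q$ are a constant multiple of $(q/(1-q))^{3/2}$. Hence (15) is at most $CB^4\varepsilon^{3/2}e^{-cL^{1/3}}=o(\varepsilon^{3/2})$.

Put $\alpha=2B(\varepsilon/\beta)^{3/2}$. By (13) and (14), a sufficiently large constant $\beta$ gives
$$P_q(A_q)\ge4\alpha,\qquad P_{q'}(A_q)\le\alpha.\tag{16}$$

*Identifying the bias.* Let $\theta$ be uniform on a grid of spacing $L^{-1/3}$ in $[\frac12,\frac34]$, with $J\asymp L^{1/3}$ points. Put $n_1=\lceil7(\beta/\varepsilon)^{3/2}\log J\rceil$. Keep $\nu=\lfloor n_1/2B\rfloor$ blocks of length $B$ from $X_1^{n_1}$, separated by gaps of length $B$. They are within total variation $\nu2^{-B}=o(1)$ of independent blocks, and $\alpha\nu\ge6\log J$.

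Output the grid point $q$ for which $A_q$ occurs in at least $2\alpha\nu$ blocks, if there is exactly one. By (16) and Chernoff's bounds, this fails to return $\theta$ with probability at most $Je^{-\alpha\nu/3}+o(1)=o(1)$. Fano's inequality gives
$$I(\theta;X_1^{n_1})\ge\tfrac34\log J.$$

*Bounding the risk.* Choose $\varepsilon^{3/2}=c_1(\log\log n)/n$. Then $\log J=(\frac13+o(1))\log\log n$. For a small constant $c_1$, (12) gives $I(\theta;X_1^n)\le\frac14\log J$. Thus $n<n_1\le Cn$, and
$$\sum_{t=n}^{n_1-1}I(\theta;X_{t+1}\mid X_1^t)\ge\tfrac12\log J.$$
The mixture process is stationary, so $H(X_{t+1}\mid X_1^t)\le H(X_{n+1}\mid X_1^n)$ for $t\ge n$. Applying (1) to each $P_q$ gives
$$H(X_{t+1}\mid X_1^t,\theta)\ge H(X_{n+1}\mid X_1^n,\theta)-\frac{\log2}n.$$
Every summand is therefore at most $I(\theta;X_{n+1}\mid X_1^n)+(\log2)/n$. For large $n$,
$$\mathrm{Risk}_n(\mathcal P)\ge\frac{\log J}{2n_1}-\frac{\log2}n\ge c_\gamma\frac{\log\log n}n.\qquad\square$$

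*Proof of Corollary 1.* The upper bounds follow from Theorems 2 and 3 and Proposition 1. The class $\mathcal B_{r,K}$ contains all i.i.d. Bernoulli sources. Under a uniform prior on their bias, Pinsker's inequality bounds the Bayes risk below by twice the mean posterior variance, which is $1/(3(n+2))$.

For the other lower bounds, use the models of Theorem 4, with $\gamma=1/K$ in the case of $\mathcal A_{r,K}$. To reach larger $k$ and $\ell$, split state $0$ into identical copies and add unused symbols. This preserves the observed law, the gap, the Dobrushin coefficient and the emission overlap. $\square$
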